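# On the trade-off between subspace constraints and memory in randomized iterative methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how the two ingredients of the subspace-constrained iterative-sketching-based Krylov (SC-IS-Krylov) method interact: a fixed constraint subspace and a moving window of search directions. Let $\sigma_1\ge\dots\ge\sigma_n$ be the nonzero singular values of the reduced matrix, and let $\ell<n/2$ be the truncation parameter. For Gaussian sketching vectors and every spectrum, we prove that the almost sure convergence rate equals
$$\frac{\sigma_2}{\sigma_1}\,\frac{\sigma_4}{\sigma_3}\cdots\frac{\sigma_{2\ell-2}}{\sigma_{2\ell-3}}\cdot\frac{\sigma_n^2}{\sigma_{2\ell-1}\sigma_{2\ell}}$$
up to a factor that, for fixed $\ell$, is polynomial in $n$ and $\log(2\sigma_1/\sigma_n)$. We then find the best constraint subspace of a given dimension, to the same precision. It merges the leading singular values into equal pairs, after which each stored direction removes two of them. Deflating the dominant singular vectors can be worse by an unbounded factor, and can even be worse than imposing no constraint.

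**Key words:** linear systems, subspace-constrained preconditioner, limited memory, Kaczmarz method, Lyapunov exponent, Gibbs sampler

## 1. Introduction

Randomized solvers for a consistent linear system
$$Ax=b,\qquad A\in\mathbb R^{m\times n_0},\quad b\in\mathbb R^m,$$
can be accelerated by orthogonalizing each stochastic gradient against a few stored vectors. The SC-IS-Krylov method of Sun, Qi, Han and Xie [17] does this in two ways at once.

Split the rows into $\mathcal I_p$ and $\mathcal I_r$, and put $P=I-A_{\mathcal I_p}^\dagger A_{\mathcal I_p}$ and $B=A_{\mathcal I_r}P$. Starting from $x^0=A_{\mathcal I_p}^\dagger b_{\mathcal I_p}$, the method draws sketches $S_k$ and computes
$$
\begin{aligned}
d^k&=-B^\top S_kS_k^\top(A_{\mathcal I_r}x^k-b_{\mathcal I_r}),\\
p^k&=d^k-\sum_{i=\max\{k-\ell+1,0\}}^{k-1}\frac{\langle d^k,p^i\rangle}{\|p^i\|^2}\,p^i,\\
x^{k+1}&=x^k+\frac{\|S_k^\top(A_{\mathcal I_r}x^k-b_{\mathcal I_r})\|^2}{\|p^k\|^2}\,p^k .
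\end{aligned}\tag{1.1}
$$
Thus $p^k$ is orthogonal to the constraint rows, which never change, and to the last $\ell-1$ directions, which are continually replaced.

Both kinds of vectors have essentially the same cost per step, but the analysis in [17] quantifies only the first. The memory enters its bound through a factor $q_k\ge1$ that depends on the iterates, and the constraint is selected by minimizing $\|B\|_F$, regardless of $\ell$. We therefore ask:

*How much is a stored direction worth compared with a constraint, and which constraint should be imposed when directions are stored?*

### 1.1. Our contributions

We answer this question when each $S_k$ is a standard Gaussian vector. Let $\sigma_1\ge\dots\ge\sigma_n$ be the nonzero singular values of $B$, suppose that $n>2\ell$, and define
$$\Theta_\ell:=\frac{\sigma_n^2}{\sigma_{2\ell-1}\sigma_{2\ell}}\prod_{t=1}^{\ell-1}\frac{\sigma_{2t}}{\sigma_{2t-1}}.\tag{1.2}$$

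1. We prove that the squared error decays almost surely like $e^{-(\gamma_\ell+o(1))k}$, where $\gamma_\ell$ and $\Theta_\ell$ agree up to a factor $(n\log(2\sigma_1/\sigma_n))^{C(\ell)}$ (Theorem 3.1). No assumption is made on the spectrum. Among the leading singular values, the gaps $\sigma_{2t}/\sigma_{2t+1}$ cost only logarithms, while the gaps $\sigma_{2t-1}/\sigma_{2t}$ are paid in full and multiply.

2. We determine the best rate over all constraint subspaces of a given dimension (Theorem 3.6). One explicit linear combination of the equations closes all the gaps in the product (1.2) at once.

3. We show that selection by low-rank approximation can lose an unbounded factor. For $\ell\ge2$, there are also matrices on which every choice of a single constraint row slows the method by an arbitrarily large factor (Section 4).

The exponent $C(\ell)$ is not optimized. The results give the exact power of each singular value in the rate, and are informative when the singular value ratios are large compared with $n$.

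### 1.2. Related work

#### 1.2.1. Subspace constraints and block methods

Lok and Rebrova [11, 12] added subspace constraints to the randomized Kaczmarz method [15] and to sketch-and-project, and linked the choice of constraint to low-rank approximation. Dereziński and Rebrova [4] obtained sharp rates for sketch-and-project in terms of the spectral tail; see [3] for accelerated block methods. In sketch-and-project, successive projections are independent, so the worst-case mean-square rate is an eigenvalue of one expected projector. The projections in (1.1) are dependent, and that description does not apply.

#### 1.2.2. Methods with limited memory

Rieger [14] proposed minimizing the error over the affine hull of several recent iterates. Without a constraint, (1.1) is the IS-Krylov method of Sun, Han and Xie [16], and $\ell=2$ gives adaptive heavy ball momentum [18]. These analyses express the gain from memory through quantities computed along the run. We know of no earlier two-sided estimate of that gain in terms of the singular values.

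#### 1.2.3. Techniques

We use the matrix angular central Gaussian distribution [2], the subadditive ergodic theorem [10], comparison of Dirichlet forms along paths [5], and the converse of Cauchy interlacing [6]. Columnwise Gibbs samplers for orthonormal frames appear in [9]. Three further ideas are borrowed and proved in the form needed: Gao's bound for products of projectors [7], the gluing of matrix products through singular vectors as in [8], and fractional moments as in [1].

### 1.3. Organization

Section 2 identifies the stationary law of the stored directions. Section 3 gives the convergence rate and the optimal constraints. Section 4 contains examples, and Section 5 concludes. The longer proofs are in the appendix.

## 2. Notation and preliminaries

### 2.1. Notations

Using the right singular vectors of $B$, we identify $\operatorname{Range}(B^\top)$ with $\mathbb R^n$. We set
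$$\Sigma=\operatorname{diag}(\sigma_i^2),\quad \kappa=\sigma_1/\sigma_n,\quad \Lambda=n\log(2\kappa),\quad \tau=\ell-1,\quad r=n-\ell .$$
Constants $C$ depend only on $\ell$. We write $x\lesssim y$ if $x\le\Lambda^Cy$, and $x\asymp y$ if $x\lesssim y\lesssim x$. Since $n\ge3$, we have $\Lambda>2$, so this notation absorbs constants. Note that $\kappa^{-2}\le\Theta_\ell\le1$.

A *$j$-frame* is a matrix with $j$ orthonormal columns. Densities on spheres, frames, subspaces and flags are relative to the uniform probability measures. For a subspace $X$, let $\Pi_X$ be the orthogonal projector onto $X$, and let $M_X$ be the compression of a matrix $M$ to $X$. We write $\operatorname{vol}(G)=\det(G^*G)^{1/2}$, and $\mathbf e_i$ for the coordinate vectors. Empty products and determinants equal $1$.

### 2.2. Gaussian subspaces

Let $M$ be positive definite of order $k$. By [2], the span $X$ of $i$ independent $N(0,M)$ vectors has density
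$$(\det M)^{-i/2}\det\big((M^{-1})_X\big)^{-k/2}.\tag{2.1}$$
Jacobi's identity for complementary minors reads
$$\det\big((M^{-1})_X\big)=\det(M_{X^\perp})/\det M.\tag{2.2}$$
Define $D_0=\sigma_1\cdots\sigma_n$ and
$$D(X)=\det(\Sigma_{X^\perp})^{1/2}=D_0\det\big((\Sigma^{-1})_X\big)^{1/2}.$$
If $X=\operatorname{Range}(\Sigma^{1/2}G)$, then $D(X)=D_0\operatorname{vol}(G)/\operatorname{vol}(\Sigma^{1/2}G)$.

Now let $X$ be obtained by adjoining independent $N(0,\Sigma)$ vectors to a fixed subspace $W$. Applying (2.1) and (2.2) to $\Sigma_{W^\perp}$ shows that, among subspaces containing $W$, it has density
$$D(W)^{\operatorname{codim}X}\,D(X)^{-\operatorname{codim}W}.\tag{2.3}$$

### 2.3. Preliminaries on the probability space

The following assumption is in force throughout.

**Assumption 2.1.** The $S_k$ are independent standard Gaussian vectors, $n\ge2\ell+1$, and $x^0\ne A^\dagger b$.

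Let $e^k=x^k-A^\dagger b$. By [17, Lemma 4.1 and the proof of Theorem 4.2], we have $e^k\in\operatorname{Range}(B^\top)$, the residual in (1.1) is $Be^k$, and each step minimizes the error along $p^k$.

The vectors $a^k=B^\top S_k$ are independent $N(0,\Sigma)$, and $d^k=-\langle a^k,e^k\rangle a^k$. Let $u^k$ be the normalized projection of $a^k$ onto the orthogonal complement of $u^{k-\tau},\dots,u^{k-1}$, omitting negative indices. By induction, almost surely $e^k\ne0$, $p^k$ is a nonzero multiple of $u^k$, and
$$e^{k+1}=(I-u^ku^{k\top})e^k.\tag{2.4}$$

On $\ell$-frames, define the probability measure
$$\pi(dU)=Z^{-1}D(\operatorname{Range}U)^{-r-1}\,dU .$$
The *stationary process* starts from $U_0=(u^{1-\ell},\dots,u^0)\sim\pi$. It obtains $U_k$ from $U_{k-1}$ by overwriting the column $u^{k-\ell}$ with $u^k$, generated as above. Let $\mathsf E_i$ denote conditional expectation under $\pi$ given all columns except the $i$-th, with $i$ read modulo $\ell$.

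**Lemma 2.2.**

(i) *Each step resamples one column from its conditional law under $\pi$. The resulting sequence $(u^k)$ is stationary and ergodic.*

(ii) *Let $G$ be a uniform $\tau$-frame and $z=\mathbb E\operatorname{vol}(\Sigma^{1/2}G)^{-\ell}$. Then $Z=D_0^{2\ell-n-1}z$. Under $\pi$, the span $W$ of any $\tau$ columns satisfies*
$$\mathbb E_\pi\psi(W)=z^{-1}\,\mathbb E\big[\operatorname{vol}(\Sigma^{1/2}G)^{-\ell}\,\psi(\operatorname{Range}\Sigma^{1/2}G)\big]\qquad(\psi\ge0).$$

**Lemma 2.3.** *We have $z\asymp\prod_{t=1}^{\tau}(\sigma_1\sigma_2\cdots\sigma_{2t})^{-1}$.*

## 3. Subspace-constrained preconditioning with limited memory

### 3.1. Convergence analysis

**Theorem 3.1.** *Under Assumption 2.1, there is a number $\gamma_\ell$, depending only on $\ell$ and $\sigma_1,\dots,\sigma_n$, such that the iterates (1.1) satisfy*
$$\lim_{k\to\infty}-\frac1k\log\|x^k-A^\dagger b\|^2=\gamma_\ell\quad\text{almost surely}.$$
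*Moreover, $\Lambda^{-C}\Theta_\ell\le\gamma_\ell\le\Lambda^{C}\Theta_\ell$, where $C$ depends only on $\ell$.*

**Remark 3.2.** With $q_k$ replaced by its lower bound $1$, the decrease per step guaranteed by [17, Theorem 4.2] is $\lambda_{\min}\mathbb E[aa^\top/\|a\|^2]$, where $a\sim N(0,\Sigma)$. This has order $\Theta_1$ for every $\ell$, by Proposition 3.4 and the base case in Section 6.5. Theorem 3.1 identifies the gain from each further direction:
$$\frac{\Theta_{\ell+1}}{\Theta_\ell}=\frac{\sigma_{2\ell}^2}{\sigma_{2\ell+1}\sigma_{2\ell+2}} .$$

The proof replaces the iteration by a variational problem. Call a Borel map $F$ on $\ell$-frames *admissible* if every $F(U)$ is a real positive semidefinite $n\times n$ matrix with
$$\operatorname{tr}F(U)=1,\qquad F(U)U=0 .$$
One may think of $F(U)$ as the second moment of the normalized error, given the last $\ell$ directions. Put
$$\|F\|_\pi^2=\int\|F\|_F^2\,d\pi,\qquad \mathcal E(F)=\sum_{i=1}^\ell\|F-\mathsf E_iF\|_\pi^2,\qquad \delta_\ell=\inf_{F\text{ admissible}}\mathcal E(F).$$

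**Proposition 3.3.** *The limit $\gamma_\ell$ exists as stated in Theorem 3.1, and $\delta_\ell/(4\ell^3)\le\gamma_\ell\lesssim\delta_\ell+\kappa^{-2}$.*

**Proposition 3.4.** *We have $\delta_\ell\lesssim\Theta_\ell$.*

**Proposition 3.5.** *We have $\delta_\ell\gtrsim\Theta_\ell$.*

Since $\Theta_\ell\ge\kappa^{-2}$, these propositions prove Theorem 3.1. Proposition 3.4 uses a test function that combines coordinates $2t$ and $2t+1$ into one complex coordinate. Proposition 3.5 is proved by an induction that removes one stored direction and two singular values at the price $\sigma_1/\sigma_2$.

### 3.2. Selection strategies for the constraint

Let $s_1\ge\dots\ge s_N$ be the nonzero singular values of $A$, with right singular vectors $v_i$. Any subspace $\mathcal V\subset\operatorname{Range}(A^\top)$ can serve as the constraint: append suitable linear combinations of the equations and take them as $\mathcal I_p$. Then $P=I-\Pi_{\mathcal V}$ and $B^\top B=PA^\top AP$, just as when $\mathcal V$ is spanned by original rows.

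Write $\gamma_\ell(\mathcal V)$ for the resulting rate. In this subsection and in Section 4, $\asymp$ refers to $\Lambda=N\log(2s_1/s_N)$.

**Theorem 3.6.** *If $\rho\ge1$ and $N\ge2\ell+2\rho$, then*
$$\sup_{\dim\mathcal V=\rho}\gamma_\ell(\mathcal V)\asymp\frac{s_{N-\rho}^2}{s_{2\ell+\rho-1}\,s_{2\ell+\rho}} .$$
*The subspace $\mathcal V=\operatorname{span}\{v_1,\dots,v_\rho\}$, which minimizes $\|B\|_F$, has*
$$\gamma_\ell(\mathcal V)\asymp\frac{s_N^2}{s_{2\ell+\rho-1}\,s_{2\ell+\rho}}\prod_{t=1}^{\ell-1}\frac{s_{2t+\rho}}{s_{2t+\rho-1}} .$$

*Proof.* Here $n=N-\rho$, and interlacing gives
$$s_{i+\rho}\le\sigma_i\le s_i.\tag{3.1}$$
The upper bound on the supremum follows from Theorem 3.1, because $\Theta_\ell\le\sigma_n^2/(\sigma_{2\ell-1}\sigma_{2\ell})$. The second assertion is the case $\sigma_i=s_{i+\rho}$.

Every nonincreasing sequence satisfying (3.1) comes from some $\mathcal V$ [6]. We recall the construction. Let $\lambda_1>\dots>\lambda_k$ and $\lambda_i\ge\mu_i\ge\lambda_{i+1}$, and define
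$$c_i^2=\frac{\prod_j(\lambda_i-\mu_j)}{\prod_{j\ne i}(\lambda_i-\lambda_j)}\ge0 .\tag{3.2}$$
Then $\sum_ic_i^2/(x-\lambda_i)=\prod_j(x-\mu_j)/\prod_i(x-\lambda_i)$. Hence $\|c\|=1$, and by (2.2) the compression of $\operatorname{diag}(\lambda_i)$ to $c^\perp$ has eigenvalues $\mu_j$. Repeated $\lambda_i$ are handled by compactness. For general $\rho$, apply this successively to the squares of the sequences $(\max\{\sigma_i,s_{i+j}\})_{i\le N-j}$, $j=0,\dots,\rho$, where $\sigma_i=0$ for $i>n$.

Now take
$$\sigma_{2t-1}=\sigma_{2t}=s_{2t-1+\rho}\quad(t<\ell),\qquad \sigma_i=s_{\min\{i+\rho,\,N-\rho\}}\quad(i\ge2\ell-1).$$
This sequence is nonincreasing and satisfies (3.1), since $\rho\ge1$. For it, $\Theta_\ell$ equals the claimed optimum. ∎

**Remark 3.7.** The pairing alone needs only leading singular vectors. Suppose that $s_1>s_3>\dots>s_{2\ell-1}$, and apply (3.2) with $\lambda_t=s_{2t-1}^2$ for $t\le\ell$ and $\mu_t=s_{2t}^2$ for $t<\ell$. The single constraint vector $\sum_tc_tv_{2t-1}$ produces the singular values
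$$s_2,s_2,\ s_4,s_4,\ \dots,\ s_{2\ell-2},s_{2\ell-2},\ s_{2\ell},s_{2\ell+1},\dots,s_N .$$
The rate is then $\asymp s_N^2/(s_{2\ell}s_{2\ell+1})$. Thus one constraint and $\ell-1$ stored directions match the memoryless method with $2\ell-1$ dominant singular vectors deflated exactly.

## 4. Examples

### 4.1. Geometrically decaying singular values

Let $s_i=\omega^{-i}$, with $\omega$ large and $N\ge2\ell+2\rho$. The results above give the following orders.

| Setting | Rate |
|---|---|
| Guarantee of [17] with $q_k=1$, dominant subspace of dimension $\rho$ | $\omega^{3+2\rho-2N}$ |
| Actual rate, dominant subspace of dimension $\rho\ge0$ | $\omega^{3\ell+2\rho-2N}$ |
| Actual rate, the single constraint of Remark 3.7 | $\omega^{4\ell+1-2N}$ |
| Actual rate, best subspace of dimension $\rho\ge1$ | $\omega^{4\ell+4\rho-1-2N}$ |

Under selection by low-rank approximation, two stored directions are therefore worth three constraints. That selection misses the optimum by the factor $\omega^{\ell+2\rho-1}$.

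### 4.2. A matrix for which every single constraint row is harmful

Let $\ell\ge2$, $N\ge2\ell+2$, $M\ge1$ and $A=O\operatorname{diag}(M,M,1,\dots,1)$, where $O$ is an orthogonal $N\times N$ matrix with constant first column. Without a constraint, $\Theta_\ell=1$.

Now constrain any one row $a$. Some nonzero vector of $\operatorname{span}\{\mathbf e_1,\mathbf e_2\}$ is orthogonal to $a$, so $\sigma_1=M$. Also $\|a\|^2\ge M^2/N$, and the last $N-2$ entries of $a$ have norm at most $1$. Hence $\|Aa\|^2/\|a\|^2\ge M^2-N$, and $\|B\|_F^2\le M^2+2N$. It follows that $1\le\sigma_i^2\le2N$ for $i\ge2$, so $\Theta_\ell\asymp1/M$.

The constraint thus slows the method by a factor $\asymp M$. In particular, the favorable comparison of bounds for the memoryless method in [17, Proposition 3.4] has no analogue for the actual rate when $\ell\ge2$.

## 5. Concluding remarks

For Gaussian sketching vectors, we determined the power of every singular value in the convergence rate of the SC-IS-Krylov method. When directions are stored, a good constraint should pair the leading singular values as well as reduce them.

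The analysis concerns the asymptotic rate in exact arithmetic, and we report no numerical experiments. Row sampling, sketches with several columns and the range $\ell\ge n/2$ are not covered. It would be useful to know whether a pairing constraint can be found without computing singular vectors.

## 6. Appendix. Proof of the main results

### 6.1. Proof of Lemma 2.2

Let $W$ be the span of the retained columns, and let $X$ be the span after the step. By (2.3), the new column has density $D(W)^rD(X)^{-r-1}$ on the unit sphere of $W^\perp$. This is its conditional density under $\pi$. Stationarity follows because $\pi$ is invariant under column permutations.

The chain $(U_{\ell k})$ has transition operator $\mathsf E_1\cdots\mathsf E_\ell$. A function fixed by this product of orthogonal projectors is fixed by each factor. Its lift to $O(n)$ is then right invariant, in $L^2$, under the copies of $O(2)$ acting on coordinates $(i,j)$ with $i\le\ell<j$. These generate $O(n)$, so the function is constant. This proves ergodicity.

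The same conditional density shows that $W$ has density $Z^{-1}D(W)^{-r}$ under $\pi$. By (2.3), $\operatorname{Range}(\Sigma^{1/2}G)$ has density $D_0^{r+1}D(W)^{-n}$. The ratio of the two is $Z^{-1}D_0^{2\ell-n-1}\operatorname{vol}(\Sigma^{1/2}G)^{-\ell}$, which proves (ii). ∎

### 6.2. Proof of Lemma 2.3

We may assume $\tau\ge1$. First let $G\in\mathbb R^{n\times\tau}$ be standard Gaussian. For $j\in\{\tau,\tau+1\}$,
$$\operatorname{vol}(\Sigma^{1/2}G)^{-j}=(2\pi)^{-\tau j/2}\int_{\mathbb R^{\tau\times j}}e^{-\|\Sigma^{1/2}GH\|_F^2/2}\,dH .$$
Let $\varphi\ge0$ be invariant under right multiplication by $O(\tau)$. Passing to the eigenvalues $0<h_1<\dots<h_\tau$ of $HH^\top$, with the Wishart Jacobian [13, Chapters 2 and 3], gives
$$\mathbb E\frac{\varphi(G)}{\operatorname{vol}(\Sigma^{1/2}G)^{j}}=c_{\tau,j}\int\prod_{s<t}(h_t-h_s)\prod_{t=1}^\tau\frac{h_t^{(j-\tau-1)/2}}{\prod_{i=1}^n(1+\sigma_i^2h_t)^{1/2}}\;\mathbb E_h\varphi\;dh.\tag{6.1}$$
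Under $\mathbb E_h$, the entries $G_{it}$ are independent centered Gaussians with variances $(1+\sigma_i^2h_t)^{-1}$.

For $1\le k<n$ we also have
$$\int_0^\infty\frac{h^{k/2}}{(1+\sigma_n^2h)^{1/2}\prod_{i\le k}(1+\sigma_i^2h)^{1/2}}\,\frac{dh}h\le\frac{4+2\log\kappa}{\sigma_1\cdots\sigma_k},\tag{6.2}$$
because the first fraction is at most $\min\{\sigma_1\sqrt h,\,1,\,1/(\sigma_n\sqrt h)\}/(\sigma_1\cdots\sigma_k)$.

Take $j=\ell$ and $\varphi=1$. The bound $\prod_{s<t}(h_t-h_s)\le\prod_th_t^{t-1}$, and (6.2) with $k=2t$, show that (6.1) is $\lesssim\prod_t(\sigma_1\cdots\sigma_{2t})^{-1}$.

For the reverse bound, restrict to $4^t\le n\sigma_{2t}^2h_t\le2\cdot4^t$. On this region,

- $h_t-h_s\ge h_t/2$ for $s<t$;
- $\prod_{i>2t}(1+\sigma_i^2h_t)\le C$;
- $1+\sigma_i^2h_t\le C\sigma_i^2/\sigma_{2t}^2$ for $i\le2t$.

The integral is therefore at least $C^{-1}\prod_tn^{-t}(\sigma_1\cdots\sigma_{2t})^{-1}$.

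To pass to frames, suppose that $\Psi\ge0$ satisfies $\Psi(GR)=|\det R|^{-s}\Psi(G)$ with $s>0$. Independence of the QR factors of a Gaussian matrix and Jensen's inequality give
$$\mathbb E_{\rm Gauss}\Psi=\mathbb E_{\rm frame}\Psi\cdot\mathbb E_{\rm Gauss}\operatorname{vol}(G)^{-s},\qquad \mathbb E_{\rm Gauss}\operatorname{vol}(G)^{-s}\ge n^{-\tau s/2}.\tag{6.3}$$
For $s=\ell$, the last expectation is $\asymp1$ by the case $\Sigma=I$ above. ∎

### 6.3. Proof of Proposition 3.3

We work with the stationary process and write
$$T_{a,b}=(I-u^bu^{b\top})\cdots(I-u^au^{a\top}),\qquad \mathcal L(a,b)=-\log\|T_{a,b}\|_2 .$$

**Lemma 6.1.** *Let $e$ be a unit vector determined by $(u^j)_{j<k}$ and orthogonal to $u^{k-\tau},\dots,u^{k-1}$. Let $w$ be a unit vector determined by $(u^j)_{j>k}$ and orthogonal to $u^{k+1},\dots,u^{k+\tau}$. Then $\Xi=-\log|w^\top(I-u^ku^{k\top})e|$ satisfies*
$$\mathbb P(\Xi>x)\le C\sqrt n\,\kappa^{(\ell+1)n^2}\exp(-x/4).$$

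*Proof.* Condition on the block $u^{k-\tau},\dots,u^{k+\tau}$. By the Markov property, $e$ and $w$ are then independent. Their conditional laws depend only on the first $\tau$ and the last $\tau$ vectors, respectively.

Keep these conditional laws, but give the block its law for $\Sigma=I$. Call the resulting measure $\mathbb P_0$. The density of the first $\tau$ vectors and each of the $\ell$ transition densities are at most $\kappa^{n^2}$. Hence $\mathbb P\le\kappa^{(\ell+1)n^2}\mathbb P_0$.

Under $\mathbb P_0$, rotation invariance shows that $u=u^k$, given $e$ and the first $\tau$ vectors, is uniform on a sphere containing $e$. Thus $\mathbb P_0(|\langle u,e\rangle|\le t)\le C\sqrt n\,t$. The same holds for $w$.

Given $e$, $w$ and the other $2\tau$ vectors, $u$ is uniform on the sphere of the orthogonal complement $\mathcal N$ of those $2\tau$ vectors. Here $\dim\mathcal N\ge3$. Let $M$ be the symmetric matrix of the form $\langle w,e\rangle\|y\|^2-\langle w,y\rangle\langle e,y\rangle$ on $\mathcal N$. Its extreme eigenvalues differ by $\|\Pi_{\mathcal N}w\|\|\Pi_{\mathcal N}e\|$, so
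$$\|M\|_2\ge\tfrac12|\langle u,w\rangle\langle u,e\rangle| .$$
For a standard Gaussian $g$ and $M\ne0$, conditioning on all but one extreme eigencoordinate gives $\mathbb P(|g^\top Mg|\le\epsilon\|M\|_2)\le C\sqrt\epsilon$. Since $\|g\|$ is independent of $g/\|g\|$, the corresponding bound for $u$ is $C\sqrt{n\epsilon}$. Altogether,
$$\mathbb P_0(|u^\top Mu|\le\epsilon)\le C\sqrt n\,(t+\sqrt\epsilon/t).$$
Take $t=\epsilon^{1/4}$ and $\epsilon=\exp(-x)$. ∎

**Existence of the limit.** The process $\log\|T_{1,k}\|_2$ is subadditive and nonpositive. By Lemma 2.2 and Kingman's theorem, there is a constant $\gamma_\ell\in[0,\infty]$ such that $\mathcal L(1,k)/k\to\gamma_\ell/2$ almost surely and $\mathbb E\mathcal L(1,k)/k\to\gamma_\ell/2$.

Any $\ell$ consecutive factors multiply to an orthogonal projector. So if $T_{a,b}$ has at least $\ell$ factors, its top left singular vector is orthogonal to its last $\ell$ directions. Likewise, its top right singular vector is orthogonal to its first $\ell$ directions. Lemma 6.1 therefore applies to these vectors, chosen measurably.

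In particular, let $e\perp U_0$ be a unit vector determined by $U_0$. For $k>\ell$,
$$\mathcal L(1,k)\le-\log\|T_{1,k}e\|\le\mathcal L(2,k)+\Xi_k,$$
where each $\Xi_k$ obeys Lemma 6.1. By the Borel–Cantelli lemma, $-k^{-1}\log\|T_{1,k}e\|^2\to\gamma_\ell$ almost surely. The expectations converge as well.

In the algorithm itself, the frame $U$ of the first $\ell$ directions has a law absolutely continuous with respect to $\pi$, and $e^\ell=(I-UU^\top)e^0$. By (2.4), the almost sure limit applies to the algorithm.

**Lower bound.** With $e$ as above, put
$$\hat e_k=\frac{T_{1,k}e}{\|T_{1,k}e\|},\qquad c_k=\langle\hat e_{k-1},u^k\rangle^2,\qquad F_k(U_k)=\mathbb E[\hat e_k\hat e_k^\top\mid U_k].$$
Each $F_k$ is admissible after modification on a null set. The Markov property gives $(\mathsf E_kF_{k-1})(U_k)=\mathbb E[\hat e_{k-1}\hat e_{k-1}^\top\mid U_k]$. Since $\hat e_{k-1}=\sqrt{1-c_k}\,\hat e_k\pm\sqrt{c_k}\,u^k$ and $F_k(U_k)u^k=0$,
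$$\langle F_k,F_k-\mathsf E_kF_{k-1}\rangle_\pi=\mathbb E[c_k\,\hat e_k^\top F_k(U_k)\hat e_k]\le\mathbb Ec_k .$$
Expanding the squares now yields
$$\|F_{k-1}-\mathsf E_kF_{k-1}\|_\pi^2+\|F_k-\mathsf E_kF_{k-1}\|_\pi^2\le\|F_{k-1}\|_\pi^2-\|F_k\|_\pi^2+2\mathbb Ec_k .$$
Also $\sum_{j\le k}c_j\le-\log\|T_{1,k}e\|^2$. Thus the squared increments of the sequence
$$F_0,\ \mathsf E_1F_0,\ F_1,\ \mathsf E_2F_1,\ \dots,\ F_k$$
sum to at most $1-2\mathbb E\log\|T_{1,k}e\|^2$.

The $2\ell$ terms following $F_j$ include an element of the range of every $\mathsf E_i$. Hence $\mathcal E(F_j)$ is at most $2\ell^2$ times the sum of the next $2\ell$ squared increments. Summing over $j\le k-\ell$ gives
$$(k-\ell+1)\,\delta_\ell\le2\ell^3\big(1-2\mathbb E\log\|T_{1,k}e\|^2\big).$$
Letting $k\to\infty$ proves $\delta_\ell\le4\ell^3\gamma_\ell$.

**Upper bound.** Let $F$ be admissible, and set $\Phi_k(U_k)=\mathbb E[T_{1,k}F(U_0)\mid U_k]$. Then $\Phi_0=F$ and $\Phi_k=\mathsf M\mathsf E_k\Phi_{k-1}$, where $\mathsf M$ is left multiplication by $I-UU^\top$. This is an orthogonal projector with $\mathsf MF=F$. Every orthogonal projector $\mathsf P$ satisfies
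$$\|2F-\mathsf P\Phi\|_\pi^2\le\|2F-\Phi\|_\pi^2+4\|F-\mathsf PF\|_\pi^2 .$$
Therefore $\|2F-\Phi_k\|_\pi^2\le\|F\|_\pi^2+4k\mathcal E(F)$, which implies $\langle F-\Phi_k,F\rangle_\pi\le2k\mathcal E(F)$. On the other hand,
$$\langle F-\Phi_k,F\rangle_\pi\ge\mathbb E\Big[(1-\|T_{1,k}\|_2)\,\frac{\|F(U_0)\|_F^2+\|F(U_k)\|_F^2}2\Big]\ge\frac1n\,\mathbb E(1-\|T_{1,k}\|_2).$$
It follows that
$$\mathbb E\min\{\mathcal L(1,k),1\}\le4nk\,\delta_\ell.\tag{6.4}$$

Set $k_j=2^j(\ell+1)-1$ and $\mathcal L_j=\mathcal L(1,k_j)$, so that $\mathcal L_0=0$. Testing $T_{1,k_{j+1}}$ on the top singular vectors of its two halves gives
$$\mathcal L_{j+1}\le\mathcal L_j+\mathcal L(k_j+2,k_{j+1})+\Xi,$$
with $\Xi$ as in Lemma 6.1. Choose $1\le\Xi_0\lesssim1$ with $\mathbb E(\Xi-\Xi_0)_+\le\kappa^{-2}$. We use the last display only on the event $\mathcal L_{j+1}>1$. By stationarity and (6.4),
$$\mathbb E\mathcal L_{j+1}\le2\mathbb E\mathcal L_j+\Xi_0\min\{1,4nk_{j+1}\delta_\ell\}+\kappa^{-2}.$$
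Dividing by $2^{j+1}$ and summing, we obtain
$$\gamma_\ell\lesssim\sum_{j\ge0}\min\{2^{-j},\delta_\ell+\kappa^{-2}\}\lesssim\delta_\ell+\kappa^{-2}.\qquad∎$$

### 6.4. Proof of Proposition 3.4

**Step 1: the test function.** Let $J\in\mathbb C^{(\ell+2)\times n}$ have the rows, numbered $0,\dots,\ell+1$,
$$\mathbf e_1^\top,\qquad (\mathbf e_{2t}+\mathrm i\,\mathbf e_{2t+1})^\top/\sqrt2\quad(1\le t\le\tau),\qquad \mathbf e_{2\ell}^\top,\qquad \mathbf e_n^\top .$$
Their supports are disjoint. Hence $J\Sigma^{1/2}=\Omega K$, where $K$ has orthonormal rows and
$$\Omega=\operatorname{diag}(\sigma_1,\omega_1,\dots,\omega_\tau,\sigma_{2\ell},\sigma_n)$$
for suitable $\omega_t$. We need the reverse arrangement of this factorization, and so define $\omega_t$ and $K$ instead by
$$\omega_t=\frac{\sqrt2\,\sigma_{2t}\sigma_{2t+1}}{(\sigma_{2t}^2+\sigma_{2t+1}^2)^{1/2}}\in[\sigma_{2t+1},\sigma_{2t}],\qquad K=\Omega J\Sigma^{-1/2}.$$
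With these definitions, which are used from now on, both $J$ and $K$ have orthonormal rows and $K\Sigma^{1/2}=\Omega J$.

Let $v$ be the last coordinate vector of $\mathbb C^{\ell+2}$. For a complex plane $Y$, put $f=\Pi_Yv$ and
$$\tilde F(Y)=ff^*+\tfrac12(1-\|f\|^2)\Pi_Y .$$
For almost every $U$, the space $Y=\operatorname{Range}(KU)^\perp$ is a plane. Then $F(U)=\operatorname{Re}(K^*\tilde F(Y)K)$ defines an admissible map.

**Step 2: resampling one column.** Fix the span $W$ of the other columns, and let $V=(KW)^\perp$, a complex space of dimension $3$. Let $\alpha_1\ge\alpha_2\ge\alpha_3$ be the singular values of $\Omega$ restricted to $V$, with right singular vectors $y_1,y_2,y_3\in V$. They lie in $[\sigma_n,\sigma_1]$. All diagonal entries of $\Omega$ except the last are at least $\sigma_{2\ell}$, so
$$\alpha_2\ge\sigma_{2\ell},\qquad 1-|y_3^*v|^2\le\alpha_3^2/\sigma_{2\ell}^2.\tag{6.5}$$

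Generate the remaining column from $\Sigma^{1/2}g$, with $g$ standard Gaussian. Then $\Pi_Y=\Pi_V-ww^*$, where $w=\sum_jw_jy_j$ is the unit vector along
$$\Pi_V\Omega Jg=\sum_j\alpha_j\xi_jy_j .$$
Here $\xi_j=b_j^\top g$ for orthonormal $b_1,b_2,b_3\in\mathbb C^n$.

We compare $Y$ with $Y_0=\operatorname{span}\{y_2,y_3\}$, which depends only on $W$. We have $\|\Pi_Y-\Pi_{Y_0}\|_2^2=1-|w_1|^2$. Split $v$ into its component along $y_3$ and the remainder. By (6.5),
$$\|(\Pi_Y-\Pi_{Y_0})v\|\le|w_3|+(1-|w_1|^2)^{1/2}\frac{\alpha_3}{\sigma_{2\ell}},\qquad 1-\|\Pi_{Y_0}v\|^2\le\frac{\alpha_3}{\sigma_{2\ell}} .$$
Consequently,
$$\|\tilde F(Y)-\tilde F(Y_0)\|_F^2\le C\big(|w_3|^2+(1-|w_1|^2)\,\alpha_3^2/\sigma_{2\ell}^2\big).\tag{6.6}$$

The real or the imaginary part of $b_1$ has norm at least $1/2$. Since $\|b_1\wedge b_2\|=1$, some choice of a real or imaginary part of $b_1$ and of $b_2$ spans area at least $1/4$. Thus
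$$\mathbb P(|\xi_1|\le s)\le Cs,\qquad\mathbb P(|\xi_1|\le s,\ |\xi_2|\le t)\le Cst .$$
Choose $R\lesssim1$ with $\mathbb P(\|\xi\|>R)\le\kappa^{-2}$. Within the event $\|\xi\|\le R$, the probability that $1-|w_1|^2>t$ is at most $CR\alpha_2/(\alpha_1\sqrt t)$. The probability that $|w_3|^2>t$ is at most $CR^2\alpha_3^2/(\alpha_1\alpha_2t)$. Truncating these bounds at $1$ and integrating over $t\in(0,1)$ gives
$$\mathbb E(1-|w_1|^2)\lesssim\frac{\alpha_2}{\alpha_1},\qquad \mathbb E|w_3|^2\lesssim\frac{\alpha_3^2}{\alpha_1\alpha_2}.$$
With (6.5) and (6.6), this shows
$$\mathcal E(F)\lesssim\mathbb E_\pi\psi(W),\qquad\psi=\frac{\alpha_2\alpha_3^2}{\alpha_1\sigma_{2\ell}^2}.\tag{6.7}$$

**Step 3: reduction to minors.** Write $W=\operatorname{Range}(\Sigma^{1/2}G)$ with $G$ a $\tau$-frame, and put $\Gamma=JG$. Let $\Delta_1$ and $\Delta_2$ be the absolute values of the minors of $\Gamma$ on rows $1,\dots,\tau$ and on rows $2,\dots,\tau+1$.

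Let the columns of $\Gamma_\perp$ be an orthonormal basis of $\operatorname{Range}(\Gamma)^\perp=\Omega V$. The singular values of $\Omega^{-1}\Gamma_\perp$ are the $1/\alpha_j$. By (2.2),
$$\frac1{\alpha_1\alpha_2\alpha_3}=\frac{\operatorname{vol}(\Omega\Gamma)}{\det\Omega\,\operatorname{vol}\Gamma}\le\frac{\operatorname{vol}(\Sigma^{1/2}G)}{\det\Omega\,\operatorname{vol}\Gamma}.$$
The minors of $\Gamma_\perp$ on rows $\{0,\ell,\ell+1\}$ and $\{0,1,\ell+1\}$ have absolute values $\Delta_1/\operatorname{vol}\Gamma$ and $\Delta_2/\operatorname{vol}\Gamma$. All its rows have norm at most $1$. Hence its last two rows span area at least $\Delta_1/\operatorname{vol}\Gamma$, and its last row has norm at least $\Delta_2/\operatorname{vol}\Gamma$. Therefore
$$\frac{\alpha_2\alpha_3}{\sigma_{2\ell}\sigma_n}\le\min\Big\{\kappa^2,\frac{\operatorname{vol}\Gamma}{\Delta_1}\Big\},\qquad\frac{\alpha_3}{\sigma_n}\le\min\Big\{\kappa,\frac{\operatorname{vol}\Gamma}{\Delta_2}\Big\}.$$
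Let $\theta=1-1/\Lambda\in(1/2,1)$, so that $\kappa^{1-\theta}\le\exp(1)$. Apply $\min\{x,y\}\le x^{1-\theta}y^\theta$ in the identity $\psi=(\alpha_2\alpha_3)^2\alpha_3/(\sigma_{2\ell}^2\alpha_1\alpha_2\alpha_3)$. Since $\operatorname{vol}\Gamma\le1$, we obtain
$$\psi\le\frac{C\sigma_n^2}{\sigma_1\sigma_3\cdots\sigma_{2\ell-1}\,\sigma_{2\ell}}\cdot\frac{\operatorname{vol}(\Sigma^{1/2}G)}{\Delta_1^{2\theta}\Delta_2^{\theta}}.\tag{6.8}$$

**Step 4: integration.** We claim that
$$\mathbb E\big[\operatorname{vol}(\Sigma^{1/2}G)^{-\tau}\Delta_1^{-2\theta}\Delta_2^{-\theta}\big]\lesssim\prod_{t=1}^\tau(\sigma_1\sigma_2\cdots\sigma_{2t-1})^{-1}.\tag{6.9}$$
By (6.3), it suffices to treat Gaussian $G$. We use (6.1) with $j=\tau$. Gaussian elimination gives, almost surely,
$$\Delta_1=\prod_t|\Gamma_{tt}-c_t|,\qquad\Delta_2=\prod_t|\Gamma_{t+1,t}-c_t'| .$$
Here $c_t$ depends only on the other entries in rows $1,\dots,t$ and columns $1,\dots,t$. Similarly, $c'_t$ depends only on the other entries in rows $2,\dots,t+1$ and columns $1,\dots,t$.

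Under $\mathbb E_h$ the entries of $\Gamma$ are independent. Integrate them in the order $\Gamma_{\tau+1,\tau},\Gamma_{\tau\tau},\Gamma_{\tau,\tau-1},\dots,\Gamma_{11}$. When its turn comes, each occurs in only one remaining factor. We use two elementary bounds, valid for every $c\in\mathbb C$:

- if a complex variable $\zeta$ has Lebesgue density at most $M\ge1$, then $\mathbb E|\zeta-c|^{-2\theta}\le CM/(1-\theta)$;
- if $\operatorname{Re}\zeta$ has Lebesgue density at most $M\ge1$, then $\mathbb E|\zeta-c|^{-\theta}\le CM/(1-\theta)$.

The entry $\Gamma_{tt}$ is built from $G_{2t,t}$ and $G_{2t+1,t}$, while $\operatorname{Re}\Gamma_{t+1,t}$ is a constant multiple of $G_{2t+2,t}$. Hence
$$\mathbb E_h[\Delta_1^{-2\theta}\Delta_2^{-\theta}]\lesssim\prod_{t=1}^\tau\prod_{i=2t}^{2t+2}(1+\sigma_i^2h_t)^{1/2}.$$
These factors cancel in (6.1). The factors with $i\le2t-1$ remain, and so does the one with $i=n$, because $n>2\tau+2$. Bounding the Vandermonde product by $\prod_th_t^{t-1}$ and applying (6.2) with $k=2t-1$ proves (6.9).

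Finally, (6.7)–(6.9) and Lemmas 2.2(ii) and 2.3 give
$$\delta_\ell\lesssim\frac{\sigma_n^2\,\sigma_2\sigma_4\cdots\sigma_{2\ell-2}}{\sigma_1\sigma_3\cdots\sigma_{2\ell-1}\,\sigma_{2\ell}}=\Theta_\ell .\qquad∎$$

### 6.5. Proof of Proposition 3.5

The factor $\sigma_1/\sigma_2$ in the induction comes from the following averaging estimate.

**Lemma 6.2.** *Let $\ell\ge2$, and let $Q$ be a quadratic form on $\mathbb R^{\ell+1}$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_{\ell+1}\ge\lambda_1/\kappa^2>0$. For every unit vector $\nu$ and $0<\epsilon\le2$,*
$$\epsilon^{-\ell}\int_{\|x\|=1,\ \|x-\nu\|\le\epsilon}\frac{dx}{Q(x)}\le C\sqrt{\lambda_1/\lambda_2}\;\frac{\log(2\kappa)}{Q(\nu)} .$$

*Proof.* If $Q(\nu)\ge4\epsilon^2\lambda_1$, then $Q\ge Q(\nu)/4$ on the cap, and the claim follows.

Suppose that $Q(\nu)<4\epsilon^2\lambda_1$. Thickening the cap radially bounds the left side by $C\epsilon^{-\ell-1}$ times the Lebesgue integral of $1/Q$ over $\nu+[-2\epsilon,2\epsilon]^{\ell+1}$, in eigencoordinates. The integrand decreases with each $|x_i|$, so centering the cube can only increase the integral. Rescaling and integrating first over $x_1,x_2$ gives the bound
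$$\frac{C}{\epsilon^2\sqrt{\lambda_1\lambda_2}}\int_{-2}^2\log\Big(1+\frac{8\kappa^2}{x_3^2}\Big)dx_3\le\frac{C\log(2\kappa)}{\epsilon^2\sqrt{\lambda_1\lambda_2}} .$$
Now use $\epsilon^{-2}<4\lambda_1/Q(\nu)$. ∎

We prove Proposition 3.5 by induction on $\ell$.

**The case $\ell=1$.** Here $\pi$ is the law of $u=\Sigma^{1/2}g/\|\Sigma^{1/2}g\|$. If $F$ is admissible with mean $\bar F$, then
$$\mathcal E(F)\ge\mathbb E\|\bar Fu\|^2\ge\lambda_{\min}(\mathbb Euu^\top)/n .$$
The matrix $\mathbb Euu^\top$ is diagonal, and $\mathbb Eu_1^2\ge1/n$. For $i\ge2$,
$$\mathbb Eu_i^2\ge\mathbb P\Big(|g_1|\le\frac{\sigma_2}{\sigma_1}\Big)\,\frac{\sigma_n^2}{\sigma_2^2}\;\mathbb E\frac{g_i^2}{1+\sum_{j\ge2}g_j^2}\gtrsim\Theta_1 .$$

Now let $\ell\ge2$, and let $F$ be admissible.

**Step 1: smoothing.** Put $\eta=1/(2n^2\kappa)$. Let $\phi(O)=c(\eta-\|O-I\|_F)_+$ be a probability density on $O(n)$. A covering argument gives $c\le(2/\eta)(Cn/\eta)^{n^2}$, so $\log c\lesssim1$. Replace $F$ by
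$$U\mapsto\int O^\top F(OU)\,O\,\phi(O)\,dO .$$
The new map is admissible.

On the support of $\phi$, the ratio $\|\Sigma^{1/2}Ox\|/\|\Sigma^{1/2}x\|$ lies within $\eta\kappa$ of $1$. So $U\mapsto OU$ changes the density of $\pi$ by at most a constant factor. Moreover, $O^\top(\mathsf E_iF)(OU)O$ does not depend on column $i$. By convexity, the replacement increases $\mathcal E(F)$ by at most a constant factor.

A change of variables in the integral shows that the new map satisfies
$$\|F(OU)-F(U)\|_F\le(2+c)\|O-I\|_F\qquad(O\in O(n)).\tag{6.10}$$
Write $\mathcal K=(\sigma_1/\sigma_2)\,\mathcal E(F)$.

**Step 2: removing a Gaussian plane.** Let $E$ be the span of two independent $N(0,\Sigma)$ vectors. Call $E$ *good* if
$$D(E)\le C_0\,n\,D_0/(\sigma_1\sigma_2).$$
For a Gaussian $G\in\mathbb R^{n\times2}$ with top block $G_1\in\mathbb R^{2\times2}$, we have $\operatorname{vol}(\Sigma^{1/2}G)\ge\sigma_1\sigma_2|\det G_1|$ and $\mathbb E\operatorname{vol}G\le n$. So for a suitable absolute constant $C_0$, the plane is good with probability at least $1/2$.

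Primes will refer to the model on $E^\perp$ with covariance $\Sigma_{E^\perp}$ and parameters $(n-2,\ell-1)$. Interlacing gives $\sigma_{i+2}\le\sigma_i'\le\sigma_i$. For good $E$, we also have $\prod_i(\sigma'_i/\sigma_{i+2})\le C_0n$, so $\sigma_i'\asymp\sigma_{i+2}$. The induction hypothesis and Lemma 2.3 then give
$$\delta'_{\ell-1}\gtrsim\frac{\sigma_1}{\sigma_2}\Theta_\ell,\qquad\frac z{z'}\asymp(\sigma_1\sigma_2)^{-(\ell-1)}.\tag{6.11}$$

Given $E$, draw $U'\sim\pi'$. Let $L=E\oplus\operatorname{Range}U'$, and let $X$ be the sum of $E$ and the span of the first $\ell-2$ columns of $U'$. The flag $E\subset X\subset L$ has dimensions $2,\ell,\ell+1$. By (2.3) and Lemma 2.2(ii), its density is
$$\frac{D_0^{n-2}}{D(E)^{n}}\cdot\frac{D(L)^{-r}}{D(E)^{2\ell-n-1}z'}=\Big[\frac z{z'}\Big(\frac{D_0}{D(E)}\Big)^{\ell-1}\Big]\cdot\frac{D_0^{\ell-2}}{D(E)^{\ell}}\cdot\frac{D(L)^{-r}}Z .$$
For good $E$, the bracket is $\lesssim1$, by (6.11) and $D_0/D(E)\le\sigma_1\sigma_2$. Applying (2.1) inside $X$, with $M^{-1}=(\Sigma^{-1})_X$, shows that
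$$\int_{E\subset X}D_0^{\ell-2}D(E)^{-\ell}\,dE=D(X)^{-2}.$$

Let $R=[U,\nu]$ be an orthonormal basis of $L$, drawn uniformly subject to $\operatorname{Range}U=X$. Let $Q$ be the quadratic form of $((\Sigma^{-1})_L)^{-1}$, whose eigenvalues $\lambda_i$ lie in $[\sigma_n^2,\sigma_1^2]$. By (2.2), $D(X)^2=D(L)^2Q(\nu)$.

Interlacing gives $(\lambda_1\lambda_2)^{-1/2}\le D(E)/D_0$. Hence, when $E$ is good, $L$ belongs to
$$\mathcal G=\{L:\sqrt{\lambda_1/\lambda_2}\le C_0\,n\,\sigma_1/\sigma_2\}.$$
From now on, all laws and the expectation $\mathbb E'$ are restricted to the event that $E$ is good. We have shown that the density of $R$ is
$$\lesssim Z^{-1}D(L)^{-r-2}\,Q(\nu)^{-1}\,\mathbf 1_{\mathcal G}(L).\tag{6.12}$$
Without the indicator, the expression on the right has $U$-marginal exactly $\pi$. Indeed, (2.3) gives $\int_{L\supset X}D(L)^{-r}dL=D(X)^{1-r}$.

**Step 3: rotations inside $L$.** Let $O\in O(\ell+1)$ be random and independent of the preceding variables. Suppose that its last row is supported within distance $C\epsilon$ of $\mathbf e_{\ell+1}$ and has density at most $C\epsilon^{-\ell}$.

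The density of $RO$ then satisfies (6.12) with $1/Q(\nu)$ replaced by the corresponding average of $1/Q$ around the last column. By Lemma 6.2,
$$\text{the first $\ell$ columns of $RO$ have law }\lesssim\frac{\sigma_1}{\sigma_2}\,\pi.\tag{6.13}$$
Let $\mu$ be the measure whose density is the right side of (6.12), with $1/Q(\nu)$ replaced by its average over the whole unit sphere of $L$. Given $L$, the measure $\mu$ is uniform on bases. Its $U$-marginal is also $\lesssim(\sigma_1/\sigma_2)\pi$, by Lemma 6.2 with $\epsilon=2$.

**Step 4: a path of single-column changes.** Let $\mathcal H_i$ be the copy of $O(2)$ acting on coordinates $i$ and $\ell+1$. Right multiplication by $\mathcal H_i$ changes only the $i$-th of the first $\ell$ columns.

Fix an integer $j_0\ge1$, put $\epsilon_0=2^{-j_0}/(4\ell)$, and draw $\beta$ uniformly from $[\epsilon_0,2\epsilon_0]^\ell$. Let $O_0$ be the rotation in the plane of $(\beta,0)$ and $\mathbf e_{\ell+1}$ whose last row is $(\beta,\sqrt{1-\|\beta\|^2})$. Then $\|O_0-I\|_F\le C\epsilon_0$.

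Letting $i$ cycle through $1,\dots,\ell$, obtain $O_{j+1}$ from $O_j$ by right multiplication with the rotation in $\mathcal H_i$ that doubles the $i$-th entry of the last row and keeps its last entry positive. Stop after $j_*=\ell j_0$ steps. The first $\ell$ entries of the last row are then uniform on $[1/(4\ell),1/(2\ell)]^\ell$.

Let $U^{(j)}$ consist of the first $\ell$ columns of $RO_j$. Every $O_j$ satisfies the hypothesis of Step 3, so (6.13) applies to every $U^{(j)}$. Consecutive frames have the same value of the relevant $\mathsf E_iF$. Therefore
$$\mathbb E'\|F(U^{(j+1)})-F(U^{(j)})\|_F^2\lesssim\mathcal K .$$
Using (6.10) to pass from $U$ to $U^{(0)}$, we obtain
$$\mathbb E'\|F(U)-F(U^{(j_*)})\|_F^2\lesssim j_0^2\,\mathcal K+c^24^{-j_0},\tag{6.14}$$
with implied constants independent of $j_0$. Since the last row of $O_{j_*}$ has bounded density, the law of $RO_{j_*}$ is $\lesssim\mu$.

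**Step 5: an admissible map for the smaller model.** For fixed $L$, regard $F$ as a function on the orthonormal bases of $L$, and let $\bar F(L)$ be its uniform average. In $L^2$ of the uniform measure,
$$\|F(\,\cdot\,H)-F\|\le2\|F-\mathsf E_iF\|\qquad(H\in\mathcal H_i).$$
By Givens elimination, every element of $O(\ell+1)$ is a product of at most $C$ elements of the groups $\mathcal H_i$. Right invariance of the uniform measure thus gives $\|F-\bar F(L)\|^2\le C\sum_i\|F-\mathsf E_iF\|^2$. Integrating over $L$,
$$\int\|F-\bar F(L)\|_F^2\,d\mu\lesssim\mathcal K.\tag{6.15}$$
The matrix $F$ annihilates the first column, which is uniform on the sphere of $L$ under $\mu$. So (6.15) also gives $\int\|\bar F(L)\Pi_L\|_F^2\,d\mu\lesssim\mathcal K$.

Define
$$F'(L)=\Pi_{L^\perp}\bar F(L)\Pi_{L^\perp}+\frac{\operatorname{tr}(\bar F(L)\Pi_L)}{n-\ell-1}\,\Pi_{L^\perp}.$$
Then $\|F'(L)-\bar F(L)\|_F\le C\|\bar F(L)\Pi_L\|_F$. Together with (6.14) and (6.15), this yields
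$$\mathbb E'\|F'(L)-F(U)\|_F^2\lesssim j_0^2\,\mathcal K+c^24^{-j_0}.$$

For each $E$, the map $U'\mapsto F'(E\oplus\operatorname{Range}U')$ is admissible for the model on $E^\perp$. Its energy is $\ell-1$ times the mean conditional variance of $F'(L)$ given $(E,X)$. As $U$ and $L$ are independent given $(E,X)$, this energy is at most $(\ell-1)\,\mathbb E[\|F'(L)-F(U)\|_F^2\mid E]$. Integrating over good $E$ and using (6.11), we arrive at
$$\frac{\sigma_1}{\sigma_2}\Theta_\ell\lesssim j_0^2\,\frac{\sigma_1}{\sigma_2}\,\mathcal E(F)+c^24^{-j_0}.$$
The left side is at least $\kappa^{-2}$, and $\log c\lesssim1$. We can therefore choose $j_0\lesssim1$ so that the last term is absorbed by the left side. Hence $\mathcal E(F)\gtrsim\Theta_\ell$, which completes the induction. ∎
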